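# Transfer bounds for linear feature learning without kernel stability

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dimension-free transfer bounds for ridge regression rest on kernel stability, a Lipschitz property of the training loss. We ask what happens to learning-to-learn when this property fails. For the support vector machine, with $n$ past tasks and $m$ examples per task, the transfer risks of all rank-$d$ projections can be estimated simultaneously at the minimax rate $\min\{n^{-1/4},\,1/m+\sqrt{m/n}\}$, up to a factor $m^\varepsilon$ on the last term. This rate is not monotone in $m$ and is never better than $n^{-1/3}$. For general convex losses the worst case over $m$ is governed by the modulus of continuity of the derivative of the loss.

## 1 Introduction

Maurer [14] describes learning-to-learn through an agency which turns the data of its customers into predictors. Every customer brings $m$ examples. The agency applies a linear feature map to the inputs, runs a fixed base algorithm, and is paid according to the loss on one test pair. After $n$ customers it would like to know, for each candidate feature map, what loss to expect from the next one.

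For ridge regression the average training loss answers this question to within $O(m^{-1/2}+n^{-1/2})$, whatever the dimension of the inputs. The property behind this result is *kernel stability*: the training loss is a Lipschitz function of the Gramian. It is suggested in [14] that many kernel algorithms share this property.

Suppose that the agency replaces the square loss by the hinge loss. Does it now need more customers? We show that it does, however it processes their data, and we determine how many.

Let $H$ be an infinite-dimensional Hilbert space and let $\mathcal P_d$ be the set of its orthogonal projections of rank $d$. For $D=\lambda^{-1}P$ with $P\in\mathcal P_d$, let $w_D$ be the support vector machine (SVM) with penalty $\frac\lambda2\|w\|^2$, restricted to the range of $P$. Its *transfer risk* $R_\rho(w_D)$ is its expected hinge loss on a test pair after training on $m$ examples, when the task is drawn from a distribution $\rho$ on tasks. Inputs lie in the unit ball.

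The agency has the training samples and test pairs of $n$ past tasks. The best possible accuracy of estimation is
$$\mathcal E(n,m)=\inf_{\hat R}\sup_\rho\ \mathbb E\sup_{D\in\lambda^{-1}\mathcal P_d}\big|\hat R(D)-R_\rho(w_D)\big|.$$
The best possible accuracy of selection from an arbitrary set of candidates is
$$\mathcal X(n,m)=\sup_{\mathcal D\subseteq\lambda^{-1}\mathcal P_d}\ \inf_{\hat D}\ \sup_\rho\Big(\mathbb E R_\rho(w_{\hat D})-\inf_{D\in\mathcal D}R_\rho(w_D)\Big).$$
Here $\hat R$ and $\hat D\in\mathcal D$ are arbitrary functions of the data. Minimizing $\hat R$ shows that $\mathcal X\le2\mathcal E$.

**Theorem 1.** *There are absolute constants $c,\lambda_0>0$ with the following property. For $d\ge4$, $0<\lambda\le\lambda_0$ and $\varepsilon>0$ there is $C=C(d,\lambda,\varepsilon)$ such that for all $n\ge1$ and $m\ge2$*
$$c\min\Big\{n^{-1/4},\ \frac1m+\sqrt{\frac mn}\Big\}\ \le\ \mathcal X(n,m)\ \le\ 2\mathcal E(n,m)\ \le\ C\min\Big\{n^{-1/4},\ \frac1m+m^\varepsilon\sqrt{\frac mn}\Big\}.$$
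*The upper bound holds for every $d\ge1$ and $\lambda>0$.*

Apart from the factor $m^\varepsilon$, this identifies four regimes.

1. For $m\le n^{1/4}$ the rate is $n^{-1/4}$. This includes every fixed sample size $m\ge2$.
2. For $n^{1/4}\le m\le n^{1/3}$ the rate is $1/m$.
3. For $n^{1/3}\le m\le n^{1/2}$ the rate is $\sqrt{m/n}$, so larger samples make the feature map harder to choose.
4. For $m\ge n^{1/2}$ the rate is $n^{-1/4}$ again.

In particular no estimator attains the accuracy $O(m^{-1/2}+n^{-1/2})$ available for ridge regression. The third regime arises because sampling noise within a task smooths the dependence of the risk on the feature map, and this noise disappears as $m$ grows.

The next section states a companion result for general convex losses. Section 3 collects auxiliary results, Section 4 treats general losses, and Section 5 proves Theorem 1. Related work is discussed in Section 6, and an appendix lists the notation.

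## 2 Overview

### 2.1 Tasks, algorithms and feature maps

A task is a probability measure $\mu$ on $B_1(H)\times[0,1]$, where $B_1(H)$ is the unit ball. An environment $\rho$ is a probability measure on tasks [1]. A *record* $Z=((x_0,y_0),\dots,(x_m,y_m))$ is generated by drawing $\mu\sim\rho$ and then $m+1$ independent pairs from $\mu$. Index $0$ marks the test pair, and the other pairs form the training sample $(\mathbf x,\mathbf y)$. The data are $n$ independent records. As in [14] we disregard measurability.

The loss $\ell(t,y)\ge0$ is convex and 1-Lipschitz in $t$, with $\ell(0,y)\le1$. The hinge loss is $(1-(2y-1)t)_+$. The base algorithm and its modification by a positive semidefinite operator $D$ are
$$w(\mathbf x,\mathbf y)=\arg\min_w\ \frac1m\sum_{i=1}^m\ell(\langle w,x_i\rangle,y_i)+\frac12\|w\|^2,\qquad w_D(\mathbf x,\mathbf y)=D^{1/2}w(D^{1/2}\mathbf x,\mathbf y).$$
The transfer risk is $R_\rho(w_D)=\mathbb E\,\ell(\langle w_D(\mathbf x,\mathbf y),x_0\rangle,y_0)$. The training loss $\hat\ell_{w_D}$ is the average loss of $w_D(\mathbf x,\mathbf y)$ on $(\mathbf x,\mathbf y)$. The definitions of $\mathcal E$ and $\mathcal X$ apply to any such loss. For a class $\mathcal D$ we write $\|\mathcal D\|_2$ and $\|\mathcal D\|_\infty$ for the suprema of the Hilbert-Schmidt and operator norms.

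### 2.2 A bound for every convex loss

Let $\ell'$ be the right derivative in $t$ and put $\phi=\ell(\cdot,1)$. For a compact interval $I\subset(0,\infty)$ define
$$\varpi(h)=\sup_{t,y}\big(\ell'(t+h,y)-\ell'(t-h,y)\big),\qquad \varpi_I(h)=\sup_{t\in I}\big(\phi'(t+h)-\phi'(t-h)\big).$$

**Theorem 2.** *(i) Let $\mathcal D$ be any class of positive semidefinite operators with $\|\mathcal D\|_2<\infty$, and let $h=\|\mathcal D\|_2/\sqrt n$. If $\hat R(D)$ is the average test loss of $w_D$ on the $n$ records, then for every $\rho$ and $m$*
$$\mathbb E\sup_{D\in\mathcal D}\big|\hat R(D)-R_\rho(w_D)\big|\le4\sqrt{\|\mathcal D\|_\infty\,h\,\varpi(h)}+8h+\frac1{\sqrt n}.$$
*The same holds for the average training loss if $2\|\mathcal D\|_\infty/m$ is added to the right side.*

*(ii) Suppose $\phi'(0)<0$. There are $c,C,\lambda_0>0$, depending only on $\phi$ and $I$, such that for $d\ge4$, $\lambda\le\lambda_0$ and $h=n^{-1/2}$*
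$$\mathcal X(n,m)\ge c\sqrt{h\,\varpi_I(h)}-C\big(h+m^{-1/2}\big).$$

If $\varpi(h)$ and $\varpi_I(h)$ are both of order $h^\alpha$ with $0\le\alpha<1$, the worst case over $m$ of the minimax rate is therefore exactly $n^{-(1+\alpha)/4}$. The absolute loss has $\alpha=0$, so the slow rate also occurs in regression.

Let $\mathbf G(\mathbf x)$ be the Gramian and $\|\cdot\|_{Fr}$ the Frobenius norm. Call $w$ *kernel stable on bounded inputs* if for every ball in $H$ there is $L$ such that
$$|\hat\ell_w(\mathbf x,\mathbf y)-\hat\ell_w(\mathbf x',\mathbf y)|\le\frac Lm\|\mathbf G(\mathbf x)-\mathbf G(\mathbf x')\|_{Fr}$$
for all $m$, all $\mathbf y$ and all inputs in that ball.

**Corollary 1.** *If $\ell'(\cdot,y)$ is Lipschitz, uniformly in $y$, then $w$ is kernel stable on bounded inputs. Conversely, if $w$ is kernel stable on bounded inputs and $\phi'(0)<0$, then $\phi'$ is Lipschitz on every compact subinterval of $(0,\infty)$.*

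### 2.3 Proof strategy

A single projection can move the inputs of $2n$ tasks by $n^{-1/2}$, with a separate sign for each task. Half of these tasks are never observed. Lower bounds thus reduce to the question of how much the risk of one task can change when its inputs move by $n^{-1/2}$.

For Theorem 2(i) we smooth the loss and apply the Gaussian comparison argument of [14].

To beat $n^{-1/4}$ we need a new estimator. The training loss of the SVM is the sum of a kernel stable term and a term which essentially counts the examples that are not support vectors. We show that the probability of this count exceeding $t$ is a smooth function of the sample size on the scale $\sqrt t$. The count can therefore be averaged over almost $\sqrt t$ sample sizes with negligible bias. The average is close to a kernel stable function with constant about $\sqrt m$.

## 3 Notation, definitions and auxiliary results

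The constants $c,C$ may change from line to line. We call the vectors $u=D^{1/2}x$ *features*, and $\kappa$ denotes a bound on their squared norms.

### 3.1 Perturbation of minimizers

Let $\Phi,\Phi'$ be 1-strongly convex with minimizers $w,w'$. We use the standard inequalities
$$\|v-w\|\le\|g\|\quad\text{for } g\in\partial\Phi(v),\tag{1}$$
$$\|w-w'\|^2\le(\Phi-\Phi')(w')-(\Phi-\Phi')(w).\tag{2}$$

By (1) the base algorithm returns $\|w\|\le\sqrt\kappa$. Deleting one example, while keeping the factor $1/m$, moves $w$ by at most $\sqrt\kappa/m$. The replace-one argument of [2] then gives
$$|R_\rho(w_D)-\mathbb E\hat\ell_{w_D}|\le2\kappa/m.\tag{3}$$
By (2), moving all features by at most $\delta\le1$ within a fixed ball changes every prediction by $O(\sqrt\delta)$.

### 3.2 Uniform deviations

The first lemma is a weighted form of Theorem 7 in [14].

**Lemma 1.** *Let $Z,Z^1,\dots,Z^n$ be iid tuples with inputs $x_0,\dots,x_m\in B_1(H)$. Suppose that $|f_0|\le b$ and that for all $D,D'\in\mathcal D\cup\{0\}$*
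$$|f_D(Z)-f_{D'}(Z)|^2\le\sum_{i,j}\pi_{ij}\langle x_i,(D-D')x_j\rangle^2,$$
*where $\pi_{ij}\ge0$ and $\sum\pi_{ij}\le L^2$. Then*
$$\mathbb E\sup_{D\in\mathcal D}\Big|\mathbb Ef_D(Z)-\frac1n\sum_lf_D(Z^l)\Big|\le\frac{2\sqrt{2\pi}\,L\|\mathcal D\|_2+b}{\sqrt n}.$$

*Proof.* The function $f_0$ contributes at most $b/\sqrt n$. The two one-sided suprema for $f_D-f_0$, taken over $\mathcal D\cup\{0\}$, are nonnegative. By Gaussian symmetrization each has expectation at most $\frac{\sqrt{2\pi}}n\mathbb E\sup_D\sum_l\gamma_lf_D(Z^l)$, where the $\gamma$'s are independent standard normal variables.

Given the data, the $L_2$-increments of this process are dominated by those of $\sum_{l,i,j}\sqrt{\pi_{ij}}\,\gamma^l_{ij}\langle x^l_i,Dx^l_j\rangle$. By the Slepian comparison ([14], Theorem 5) the same order holds for the expected suprema. The Cauchy-Schwarz inequality for the Hilbert-Schmidt inner product bounds the latter by $\|\mathcal D\|_2L\sqrt n$. ∎

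### 3.3 From perturbations to lower bounds

For a distribution $\nu$ of features, let $R_m(\nu)$ be the expected test loss of the base algorithm when features are drawn from $\nu$ and all outputs equal $1$. Fix a radius $B$ and put
$$\Omega_m(\delta)=\sup|R_m(\nu)-R_m(\nu')|.$$
The supremum is over pairs of finitely supported distributions on the ball of radius $B$ in $\mathbb R^4$ which give the same masses $p_i$ to points $u_i$ and $u_i'$ with $\|u_i-u'_i\|\le\delta$. The function $\Omega_m$ is nondecreasing, also in $B$. Subdividing the segments $[u_i,u_i']$ gives
$$\Omega_m(\delta)\ge\frac{\delta}{2\delta'}\,\Omega_m(\delta')\qquad(\delta\le\delta').\tag{4}$$

**Lemma 2.** *If $d\ge4$ and $\lambda\le1/(2B^2+1)$, then $\mathcal X(n,m)\ge\frac14\Omega_m(n^{-1/2})$.*

*Proof.* Take an admissible pair for $\delta=n^{-1/2}$ with $\Delta=R_m(\nu')-R_m(\nu)\ge0$. Let $N=2n$, and let $U_0,\dots,U_N:\mathbb R^d\to H$ be isometries with orthogonal ranges. For $\sigma\in\{\pm1\}^N$ the map
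$$V_\sigma=2^{-1/2}\Big(U_0+N^{-1/2}\sum_{j=1}^N\sigma_jU_j\Big)$$
is an isometry. The candidates are $D_\sigma=\lambda^{-1}V_\sigma V_\sigma^*\in\lambda^{-1}\mathcal P_d$.

For $s=\pm1$ let the task $\mu_{j,s}$ have output $1$ and give mass $p_i$ to the input
$$x=\sqrt{2\lambda}\Big(U_0\frac{u_i+u_i'}2+s\sqrt N\,U_j\frac{u_i-u_i'}2\Big).$$
Then $\|x\|^2\le\lambda(2B^2+1)\le1$. The vector $\lambda^{-1/2}V_\sigma^*x$ equals $u_i$ if $\sigma_j=s$, and $u_i'$ otherwise.

For $\theta\in\{\pm1\}^N$ let $\rho_\theta$ be uniform on the tasks $\mu_{j,\theta_j}$. Then
$$R_{\rho_\theta}(w_{D_\sigma})=R_m(\nu)+\frac\Delta N\,\#\{j:\sigma_j\ne\theta_j\}.$$
Draw $\theta$ uniformly. Even if the $n$ past tasks are revealed exactly, at least $N/2$ of its signs remain conditionally uniform. Every selection rule therefore has average excess risk at least $\Delta/4$. ∎

## 4 Proof of Theorem 2

### 4.1 The upper bound

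**Lemma 3.** *Let $\ell'(\cdot,y)$ be $\beta$-Lipschitz for all $y$. Let $w,w'$ be trained on the features $u_1,\dots,u_m$ and $u_1',\dots,u_m'$ with the same outputs, and let $u_0,u_0'$ be test features. With $E_{ij}=\langle u_i',u_j'\rangle-\langle u_i,u_j\rangle$,*
$$|\langle w',u_0'\rangle-\langle w,u_0\rangle|\le\frac{\sqrt{\beta\kappa}}2\Big(\frac1{m^2}\sum_{i,j=1}^mE_{ij}^2\Big)^{1/2}+\Big(\frac1m\sum_{j=1}^mE_{0j}^2\Big)^{1/2}.$$

*Proof.* Put $t_i=\langle w,u_i\rangle$ and $a_i=-\ell'(t_i,y_i)\in[-1,1]$, so that $w=\frac1m\sum_{i\ge1} a_iu_i$. Define $t_i',a_i'$ in the same way. Let $b_i=a_i'-a_i$ and $v=\frac1m\sum_{i\ge1} b_iu_i'$. Then
$$t_i'-t_i=\langle v,u_i'\rangle+\frac1m\sum_{j=1}^mE_{ij}a_j\qquad(0\le i\le m).\tag{5}$$
Since $\ell'$ is nondecreasing and $\beta$-Lipschitz, $b_i(t_i'-t_i)\le-b_i^2/\beta$.

Let $s^2=\frac1m\sum_{i\ge1} b_i^2$ and $e^2=m^{-2}\sum_{i,j\ge1}E_{ij}^2$. Multiplying (5) by $b_i$ and averaging over $i\ge1$ gives $\|v\|^2\le se-s^2/\beta\le\beta e^2/4$. Now use (5) with $i=0$. ∎

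*Proof of Theorem 2(i).* Let $\kappa=\|\mathcal D\|_\infty$ and $\ell_h(t,y)=\frac1{2h}\int_{-h}^h\ell(t+s,y)\,ds$. This loss is convex and 1-Lipschitz, and its derivative has Lipschitz constant $\beta=\varpi(h)/(2h)$. Moreover $0\le\ell_h-\ell\le h\varpi(h)/4$.

Let $f_D(Z)$ be the test loss, measured by $\ell$, of the predictor trained with $\ell_h$. By (2) it differs from the test loss of $w_D$ by at most $\frac12\sqrt{\kappa h\varpi(h)}$. By Lemma 3 it satisfies the hypotheses of Lemma 1 with $b=1$ and $L^2=\beta\kappa/2+2$. The total error is at most
$$(1+\sqrt{2\pi})\sqrt{\kappa h\varpi(h)}+4\sqrt\pi\,h+n^{-1/2}.$$

Independence within a record was not used, so we may take the $i$-th training pair as the test pair. Averaging over $i$ and applying (3) gives the statement on the training loss. ∎

### 4.2 The lower bound

**Proposition 1.** *Suppose $\phi'(0)<0$. There are $B,c,C$, depending only on $\phi$ and $I$, such that for all $m$ and $0<h\le1$*
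$$\Omega_m(h)\ge c\sqrt{h\,\varpi_I(h)}-C(h+m^{-1/2}).$$

*Proof.* Since $\phi'$ is monotone and right continuous, there is $s>0$ at which $\phi'$ is differentiable and $a=-\phi'(s)>0$. Fix $q\in(0,\frac12]$ with $q\max I\le as/4$. For $t\in I$ put
$$g=\phi'(t+h)-\phi'(t-h),\qquad \bar a=-\tfrac12\big(\phi'(t+h)+\phi'(t-h)\big),\qquad\eta=\sqrt{hg}.$$
It suffices to prove the bound with $g$ in place of $\varpi_I(h)$, uniformly in $t$. We may assume that $h/g$ is smaller than any prescribed constant, because otherwise the bound is trivial for large $C$. Since $g\le2$, both $h$ and $\eta$ are then small.

We start from a configuration in the plane. Let $b^2=q\bar at+(1-q)as\ge as/4$, and set
$$w=(b,0),\quad v=\big(t/b,\,(1-q)a\big),\quad u=\big(s/b,\,-q\bar a\big),\quad z=\big((1-q)a/b,\,-t/b^2\big).$$
These vectors are uniformly bounded and satisfy
$$w=q\bar av+(1-q)au,\qquad\langle w,v\rangle=t,\quad\langle w,u\rangle=s,\quad\langle z,v\rangle=0,\quad\langle z,u\rangle=1.$$

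We split $v$ into two nearby atoms. Define
$$\zeta=\frac\eta g\big(z+(1-q)\phi''(s)u\big),\qquad p_\pm=\frac q2\pm\frac{\langle w,\zeta\rangle}t,\qquad v_\pm=\frac{qv/2\pm\zeta}{p_\pm}.$$
Then $\zeta=O(\sqrt{h/g})$, so $p_\pm>0$ and $v_\pm=v+O(\sqrt{h/g})$. Also $\langle w,v_\pm\rangle=t$.

For $\sigma=\pm1$ let $w^\sigma=w+\sigma\eta z$. Then $\langle w^\sigma,v_\pm\rangle=t+O(h)$. Multiplying $v_\pm$ by factors $1+O(h)$, we obtain vectors $v_\pm^\sigma$ with
$$\langle w^\sigma,v^\sigma_\pm\rangle=t\mp\sigma h.$$
Let $\nu^\sigma$ give the masses $p_+,p_-,1-q$ to $v_+^\sigma,v_-^\sigma,u$. For $X\sim\nu^\sigma$,
$$\begin{aligned}-\mathbb E\,\phi'(\langle w^\sigma,X\rangle)X&=\sum_\pm\Big(\bar a\pm\frac{\sigma g}2\Big)\Big(\frac{qv}2\pm\zeta\Big)+(1-q)\big(a-\sigma\eta\phi''(s)\big)u+O(h)+o(\eta)\\&=w^\sigma+O(h)+o(\eta).\end{aligned}$$
The term $o(\eta)$ is uniform in $t$ because $s$ is fixed.

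The empirical objective thus has a subgradient at $w^\sigma$ of expected norm $O(h+m^{-1/2})+o(\eta)$. By (1) the same bound holds for the expected distance from its minimizer to $w^\sigma$. Hence
$$R_m(\nu^\sigma)=q\phi(t)+(1-q)\big(\phi(s)-\sigma a\eta\big)+O(h+m^{-1/2})+o(\eta).$$
The two risks differ by at least $c\eta-C(h+m^{-1/2})$, while corresponding atoms are $O(h)$ apart. The claim follows from (4). ∎

Theorem 2(ii) follows from Proposition 1 and Lemma 2.

*Proof of Corollary 1.* For the first statement apply Lemma 3 with $u_0=u_i$, $u_0'=u_i'$, and average over $i$. This gives $L=1+\sqrt{\beta\kappa}/2$. Conversely, kernel stability and (3) imply $\Omega_m(h)\le2BLh+4B^2/m$. Letting $m\to\infty$ in Proposition 1 gives $\varpi_I(h)=O(h)$. ∎

## 5 The support vector machine

From now on $\ell$ is the hinge loss. We absorb the factor $2y-1$ into the feature $u$ and call $\langle w,u\rangle$ the *margin* of $u$. A vector $w$ is the SVM solution if and only if
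$$w=\frac1m\sum_ia_iu_i\quad\text{with } a_i\in[0,1],\quad a_i=1\text{ if }\langle w,u_i\rangle<1,\quad a_i=0\text{ if }\langle w,u_i\rangle>1.\tag{6}$$

### 5.1 The lower bound in Theorem 1

Take $I=\{1\}$ in Proposition 1. It gives $\Omega_m(\delta)\ge c\sqrt\delta$ for $C/m\le\delta\le c$. By monotonicity and (4), for all sufficiently large $m$,
$$\Omega_m(\delta)\ge c\min\{\sqrt\delta,\ \delta\sqrt m\}\qquad(0<\delta\le1).\tag{7}$$

The term $1/m$ needs a different construction. It uses the fact that counts are integers, so sampling noise cannot smooth the risk on scales below $1/m$.

**Proposition 2.** *With $B=5$, for all sufficiently large $m$ and all $\delta>0$ we have $\Omega_m(\delta)\ge c\min\{\sqrt\delta,1/m\}$.*

*Proof.* Let $A\ge1$ be a constant to be chosen later, and put
$$\tau=\frac1{30A^2},\qquad M=A\sqrt m,\qquad L=\frac{\tau M}m,\qquad\mathcal K=\{k\in\mathbb Z:|k-m/5|\le M\}.$$
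For $k\in\mathcal K$ let $\theta_k=2+(k-m/5)/M\in[1,3]$ and $s_k=\sqrt{1+\theta_k^2}$. In $\mathbb R^3$ define
$$\xi_k=\frac{\theta_ke_2-e_3}{s_k},\qquad v_k=e_1-(s_k-1)\xi_k,\qquad z_k=\frac{\tau k}me_2+Lv_k.$$
One checks that $z_k=(\tau/5-2L)e_2+L(e_1+e_3+\xi_k)$. The $z_k$ therefore lie on a circle in the plane $\langle z,e_1\rangle=L$, and
$$\langle z_j-z_k,v_k\rangle=L(s_k-1)\big(1-\langle\xi_j,\xi_k\rangle\big)\ge cL(\theta_j-\theta_k)^2.\tag{8}$$

For $\eta>0$ let $\nu$ be the following distribution on $\mathbb R\times\mathbb R^3$.

| Atom | Position | Mass |
|---|---|---|
| anchor | $(2,\,0)$ | $1/2$ |
| switch | $(2(1-\eta L),\ \eta e_1)$ | $1/10$ |
| probe | $(0,\ \tau e_2)$ | $1/5$ |
| wall $k$, for $k\in\mathcal K$ | $(2(1-\langle z_k,v_k\rangle),\ v_k)$ | $1/(5\,\#\mathcal K)$ |

Let $\nu'$ be obtained by decreasing the first coordinate of the switch by $2\eta^2$. For large $m$ and small $\eta$ we have $|\langle z_k,v_k\rangle|\le3\tau$, and all atoms have norm at most $5$.

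Call a training sample *good* if

- the anchor occurs at least $m/4$ times,
- the switch occurs $N_s\in[m/20,m/8]$ times,
- the probe occurs $j$ times for some $j\in\mathcal K$,
- every wall occurs at least $mL$ times.

There are at most $3M$ walls, so each has expected count at least $m/(15M)=2mL$. By Chernoff bounds the conditions on the anchor, switch and walls hold with probability tending to $1$. By the central limit theorem the condition on the probe fails with limiting probability at most $2e^{-5A^2/2}$. For large $m$ the sample is thus good with probability at least $1-e^{-A^2}$.

Let $\Pi$ be the projection onto $v_j^\perp$. We claim that on a good sample, if $\eta\le c\tau/m$, the solution is
$$w=\big(\tfrac12,\ z_j+f\,\Pi e_1\big),\qquad f=0\text{ for }\nu,\qquad f=\eta N_s/m\text{ for }\nu'.$$

We first compute the margins. The anchor and wall $j$ have margin $1$, and the probe has margin below $1$. The switch has margin $1$ for $\nu$, and margin in $[1-\eta^2,1)$ for $\nu'$. For $k\ne j$ the margin of wall $k$ exceeds $1$ by
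$$\langle z_j-z_k,v_k\rangle+f\langle\Pi e_1,v_k-v_j\rangle\ \ge\ cL(\theta_j-\theta_k)^2-Cf|\theta_j-\theta_k|\ \ge\ 0.$$
Here we used (8), $|\theta_j-\theta_k|\ge1/M$ and $L/M=\tau/m$.

Next we give the total coefficient of each atom in (6). The probe receives $j/m$. The switch receives $0$ for $\nu$ and $N_s/m$ for $\nu'$. Wall $j$ receives $L-f/\|v_j\|^2\in[0,L]$, and the other walls receive $0$. This produces the last three coordinates of $w$. The contribution to the first coordinate lies in $[0,\frac14+4L]$, so an anchor coefficient in $[0,\frac14]$ completes it to $\frac12$. A good sample permits all these coefficients, which proves the claim.

On a good sample, passing from $\nu$ to $\nu'$ decreases the loss on the probe by
$$\tau f\langle\Pi e_1,e_2\rangle=\tau f\,\frac{(s_j-1)\theta_j}{s_j\|v_j\|^2}\ge c\tau\eta.$$
It increases the loss on the switch by at most $\eta^2$, and all other losses remain zero. On the remaining samples the losses change by $O(\eta)$, by Section 3.1. Hence
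$$R_m(\nu)-R_m(\nu')\ge c\eta/A^2-Ce^{-A^2}\eta-\eta^2,$$
with $c,C$ independent of $A$. Fixing a large $A$ gives $\Omega_m(2\eta^2)\ge c\eta$ for $\eta\le c/m$. Monotonicity completes the proof. ∎

Finitely many sample sizes remain.

**Lemma 4.** *For $m\ge2$ and $B=3\sqrt m$ there is $c_m>0$ such that $\Omega_m(\delta)\ge c_m\sqrt\delta$ for $0<\delta\le1$.*

*Proof.* Multiplying all atoms by $\sqrt m$ lets us work with the objective $\sum_i(1-\langle w,u_i\rangle)_++\frac12\|w\|^2$. Let $\nu$ give mass $p\le1/6$ to each of $a=(2,0)$, $b=(0,\frac12)$ and $s=(2,\eta)$, and the remaining mass to the origin. Obtain $\nu'$ by replacing $s$ with $s'=(2-\eta^2,\eta)$, where $\eta$ is small.

Consider training samples with at most two nonzero points. If $s$ is absent, the solution is unchanged. For $\{s\}$ and $\{s,s\}$ it is $s/\|s\|^2$. For $\{s,b\}$ it is $b+(1-\langle b,s\rangle)s/\|s\|^2$. The same formulas hold with $s'$, so in these cases all test losses change by $O(\eta^2)$.

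For $\{a,s\}$ the solution is $(\frac12,0)$. For $\{a,s'\}$ it is $s'/\|s'\|^2$, because $\langle s',a\rangle\ge\|s'\|^2$. The loss on $b$ then decreases by at least $\eta/8$, and the other losses change by $O(\eta^2)$.

Three or more nonzero training points together with a nonzero test point have probability $O(p^4)$, and the loss then changes by $O(\eta)$. Thus $R_m(\nu)-R_m(\nu')\ge c_mp^3\eta-C_m(p^4\eta+\eta^2)$. Fix a small $p$, take $\eta$ small, and use monotonicity. ∎

Combining (7), Proposition 2 and Lemma 4, there are absolute $B$ and $c$ such that
$$\Omega_m(\delta)\ge c\min\{\sqrt\delta,\ 1/m+\delta\sqrt m\}\qquad(m\ge2,\ 0<\delta\le1).$$
Lemma 2 now gives the lower bound in Theorem 1.

### 5.2 An estimator of the transfer risk

Theorem 2(i) gives $\mathcal E\le Cn^{-1/4}$. It remains to prove
$$\mathcal E(n,m)\le C\big(1/m+m^\varepsilon\sqrt{m/n}\big).\tag{9}$$
We may take $\varepsilon<1/2$. Put $r=\lceil1/\varepsilon\rceil$ and $\kappa=1/\lambda$. Constants now depend on $d,\lambda,\varepsilon$. The risk is bounded, so we may assume that $m$ exceeds any such constant.

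For $T\subseteq\{1,\dots,m\}$ define, with $\mathbf G$ the Gramian of the features,
$$F(T)=\min_w\Big(\sum_{i\in T}(1-\langle w,u_i\rangle)_++\frac m2\|w\|^2\Big)=\max_{a\in[0,1]^T}\Big(\sum_{i\in T}a_i-\frac1{2m}\sum_{i,j\in T}a_ia_j\mathbf G_{ij}\Big).$$
Note that the penalty does not depend on $|T|$. The minimizer $w_T$ and any maximizer $a$ satisfy (6). Put
$$Y(T)=m-\sum_{i\in T}a_i=m-F(T)-\frac m2\|w_T\|^2\ \in[0,m].$$
Then
$$\sum_{i\in T}(1-\langle w_T,u_i\rangle)_+=2F(T)-m+Y(T).\tag{10}$$
The difference $F(T)-F(T\setminus i)$ lies between the losses of $w_T$ and $w_{T\setminus i}$ on $u_i$. Section 3.1 therefore gives
$$F(T)-F(T\setminus i)=(1-\langle w_T,u_i\rangle)_++O(1/m),\qquad|Y(T)-Y(T\setminus i)|\le C.\tag{11}$$
Let $F_k$ and $Y_k$ be the averages of $F(T)$ and $Y(T)$ over all sets of size $k$. From (10) and (11),
$$Y_k=m-2F_k+k(F_k-F_{k-1})+O(1).\tag{12}$$

By (10) the training loss is $(2F_m-m+Y_m)/m$. We replace $Y_m$ by a weighted average over smaller sample sizes. For an integer $J\ge1$ define the polynomials
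$$A_J(z)=\frac1J\sum_{j=0}^{J-1}z^j,\qquad\omega^J(z)=\sum_j\omega_j^Jz^j=1-(1-A_J(z))^r.$$
The weights $\omega^J_j$ sum to $1$ and vanish for $j>r(J-1)$. Write $\|\cdot\|_1$ for the sum of the absolute values of the coefficients. Since $\omega^J=A_J\sum_{i<r}(1-A_J)^i$, we have
$$\|\omega^J\|_1\le C,\qquad\|(1-z)\omega^J\|_1\le\frac CJ,\qquad\|\omega^J-\omega^{J'}\|_1\le\frac{C|J-J'|}{\max(J,J')}.\tag{13}$$
Now set
$$V^J=\sum_j\omega_j^JY_{m-j},\qquad J(t)=1+\lfloor m^{-\varepsilon}\sqrt t\rfloor,\qquad \tilde\ell=\frac{2F_m-m+V^{J(Y_m)}}m.$$
The statistic $\tilde\ell$ is a bounded function of $\mathbf G$. Our estimator $\hat R(D)$ is its average over the $n$ training samples. It does not use the test pairs.

### 5.3 Approximate kernel stability

**Proposition 3.** *For Gramians $\mathbf G,\mathbf G'$ with diagonal entries at most $\kappa$,*
$$|\tilde\ell(\mathbf G)-\tilde\ell(\mathbf G')|\le C\big(1/m+m^{1/2+\varepsilon}\delta\big),\qquad\text{where }\delta=\|\mathbf G-\mathbf G'\|_{Fr}/m.$$

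*Proof.* Write $\Delta$ for the difference of a quantity at $\mathbf G$ and at $\mathbf G'$, and let $Y^*=\max(Y_m,Y_m')$. The dual formula gives $|\Delta F_k|\le m\delta/2$.

Split $F=F^0+F^1$, where $F^0(T)=|T|-\frac1{2m}\sum_{i,j\in T}\mathbf G_{ij}$ is the dual objective at $a=\mathbf 1$. Then
$$F^0_k=k-\frac1{2m}\Big(\frac km\sum_i\mathbf G_{ii}+\frac{k(k-1)}{m(m-1)}\sum_{i\ne j}\mathbf G_{ij}\Big),$$
so $k|\Delta(F^0_k-F^0_{k-1})|\le m\delta$.

The remainder $F^1(T)$ is a maximum of affine functions of $\mathbf G$ with gradients $(\mathbf 1\mathbf 1^\top-aa^\top)/(2m)$. Such a gradient has Frobenius norm at most $\|\mathbf 1-a\|/\sqrt m$. At a maximizer $\|\mathbf 1-a\|^2\le\sum_{i\in T}(1-a_i)\le Y(T)$. Together with (11) this gives
$$|\Delta F^1_k|\le C\delta\sqrt{m(Y^*+J)}\qquad(k\ge m-rJ).$$

Insert (12) into $V^J$ and sum by parts in the terms $k(F^1_k-F^1_{k-1})$. By (13), the resulting coefficients of the $F^1_k$ have total absolute value at most $Cm/J$. Hence for $J\le J(m)$
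$$|\Delta V^J|\le C\Big(1+m\delta+m^{3/2}\delta\,\frac{\sqrt{Y^*+J}}J\Big).\tag{14}$$
For $J=J(Y^*)$ the right side is at most $C(1+m^{3/2+\varepsilon}\delta)$.

One of the two Gramians uses this value of $J$, and it remains to correct for the other. Since $V^1=Y_m$, inequality (14) with $J=1$ gives $|\Delta\sqrt{Y_m}|\le C(1+m^{3/2}\delta)$. The same bound follows for $|\Delta J(Y_m)|$. For a fixed Gramian, (11) and (13) give
$$|V^J-V^{J'}|=\Big|\sum_j(\omega^J_j-\omega^{J'}_j)(Y_{m-j}-Y_m)\Big|\le C|J-J'|.$$
Add these estimates and divide by $m$. ∎

### 5.4 Bounding the bias

For a fixed task and a fixed projection, the features are iid vectors in $\mathbb R^d$. Write $Y_{[k]}=Y(\{1,\dots,k\})$. The next lemma shows that the law of $Y_{[k]}$ depends smoothly on $k$, for every distribution of the features.

**Lemma 5.** *For almost every $t\ge8r^2$, and all $k$ with $r<k\le m$ and $m-k+d\le t/2$,*
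$$\Big|\sum_{j=0}^r(-1)^j\binom rj\Pr\{Y_{[k-j]}>t\}\Big|\le C_r\,t^{-r/2}.$$

*Proof.* The variable $Y_{[k]}$ is continuous in the features, and we will not use their boundedness. By adding Gaussian noise with variance tending to zero, we may assume that their law $\nu$ has an everywhere positive density.

Take an infinite iid sequence $u_1,u_2,\dots$, and train on its first $k$ members with penalty $\frac m2\|w\|^2$. Let $S_k$ be the tuple of those members whose margin is at most $1$. By (6) it is nonempty. Adding or deleting points of margin greater than $1$ does not change the solution. In particular $Y_{[k]}$ is a function of $S_k$, and this function does not depend on $k$.

For a tuple $S$ with solution $w_S$ let $p(S)=\nu\{u:\langle w_S,u\rangle>1\}$. Almost surely $w_S\ne0$, so $p(S)>0$. Let $\mathcal S_s$ be the set of $s$-tuples all of whose margins under their own solution are at most $1$. For every $\Phi\ge0$ and $k\ge1$,
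$$\mathbb E\Phi(S_k)=\sum_{s=1}^k\binom ks\int_{\mathcal S_s}\Phi(S)\,p(S)^{k-s}\,d\nu^s(S).$$
Write $K=k-|S_k|$ and $p=p(S_k)$. Comparing this formula at different sample sizes gives, for $0\le j<k$,
$$\mathbb E\Phi(S_{k-j})=\mathbb E[\Phi(S_k)\Lambda_j],\qquad\Lambda_j=\prod_{i=0}^{j-1}\frac{K-i}{(k-i)p},\tag{15}$$
and, using $\Phi=1$ at sample size $k+j$,
$$\mathbb E\prod_{i=1}^j\frac{(k+i)p}{K+i}\le1.\tag{16}$$
By (15) the sum in the lemma equals $\mathbb E[\mathbf 1\{Y_{[k]}>t\}\,Q]$, where $Q=\sum_{j=0}^r(-1)^j\binom rj\Lambda_j$.

Almost surely at most $d$ points have margin exactly $1$, and all other members of $S_k$ have $a_i=1$. Thus $|S_k|\le m-Y_{[k]}+d$. So $Y_{[k]}>t$ implies $K\ge N:=t/2$. It suffices to bound $\mathbb E[|Q|;K\ge N]$, and we may assume $k\ge N$.

Let $X=K/(kp)$ and $j=\lfloor\sqrt N\rfloor\ge2r$. On $\{K\ge N\}$ we have $\Lambda_j\ge X^j(1-j/N)^j\ge X^j/4$. On the same event the product in (16) is at least $X^{-j}/e$. Since $\mathbb E\Lambda_j=1$,
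$$\mathbb E\big[e^{j|\ln X|};\,K\ge N\big]\le7.\tag{17}$$

For $i\le k$ put $\zeta_i=1$ if $u_i$ belongs to $S_k$, and $\zeta_i=1-1/p$ otherwise. Expanding products shows that $Q$ is the average of $\prod_{i\in T}\zeta_i$ over the $r$-element subsets $T$ of $\{1,\dots,k\}$. Newton's identities, together with $|\sum\zeta_i^l|\le(\sum\zeta_i^2)^{l/2}$ for $l\ge2$, give
$$|Q|\le C_rk^{-r}\Big(\Big|\sum\zeta_i\Big|+\Big(\sum\zeta_i^2\Big)^{1/2}\Big)^r.$$
Here $\sum\zeta_i=k(1-X)$. On $\{K\ge N\}$ we also have $\sum\zeta_i^2\le k+K/p^2\le k^2(1+X^2)/N$. On this event, therefore,
$$|Q|\le C_re^{r|\ln X|}\big(|\ln X|+2/j\big)^r\le C_r\,j^{-r}e^{j|\ln X|},$$
where the last step uses $j\ge2r$. Now apply (17). ∎

**Proposition 4.** *For every task and every projection of rank $d$ we have $|\mathbb EV^{J(Y_m)}-\mathbb EY_m|\le C$.*

*Proof.* Write $J=J(Y_m)$, which is a symmetric function of the sample. By exchangeability $V^J$ has the same expectation as $W=\sum_j\omega^J_jY_{[m-j]}$. We compare $W$ with
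$$\tilde W=\int_0^m\sum_j\omega_j^{J(t)}\,\mathbf 1\{Y_{[m-j]}>t\}\,dt,$$
in which the weights are deterministic. We have
$$\tilde W-W=\int_0^m\sum_j\big(\omega_j^{J(t)}-\omega_j^J\big)\mathbf 1\{Y_{[m-j]}>t\}\,dt.$$

Both sets of weights sum to $1$. By (11) the integrand therefore vanishes unless
$$|t-Y_m|\le C\max(J,J(t))\le C\big(1+\sqrt t+\sqrt{Y_m}\big).$$
This condition forces $|\sqrt t-\sqrt{Y_m}|\le C$, hence $|J(t)-J|\le C$ and $|t-Y_m|\le CJ$. By (13) the integrand is then $O(1/J)$. So $|\tilde W-W|\le C$.

Next,
$$\mathbb E\tilde W-\mathbb EY_m=\int_0^m\Big(\sum_j\omega_j^{J(t)}\Pr\{Y_{[m-j]}>t\}-\Pr\{Y_{[m]}>t\}\Big)dt.$$
The integrand is zero when $J(t)=1$. Otherwise $t\ge m^{2\varepsilon}$ and $J(t)\le2m^{-\varepsilon}\sqrt t$.

For any integer $l\ge2$ the polynomial $(1-A_l(z))/(1-z)$ has degree $l-2$ and nonnegative coefficients with sum $(l-1)/2$. The integrand is thus a linear combination of the $r$-th differences in Lemma 5, with $m-k\le rJ(t)$ and coefficients of total absolute value at most $J(t)^r$. The hypotheses of that lemma hold because $m$ is large. So the integrand is at most $CJ(t)^rt^{-r/2}\le Cm^{-r\varepsilon}\le C/m$ in absolute value, for almost every $t$. ∎

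*Proof of (9).* Let $L=Cm^{1/2+\varepsilon}$, with the constant of Proposition 3, and define
$$f(\mathbf G)=\inf_{\mathbf G'}\Big(\tilde\ell(\mathbf G')+\frac Lm\|\mathbf G-\mathbf G'\|_{Fr}\Big).$$
The infimum is over Gramians with diagonal entries at most $\kappa$. The function $f$ is bounded and $(L/m)$-Lipschitz. By Proposition 3, $|f-\tilde\ell|\le C/m$.

Apply Lemma 1 to $f$ with $\pi_{ij}=L^2/m^2$ for $i,j\ge1$. This gives
$$\mathbb E\sup_D|\hat R(D)-\mathbb E\hat R(D)|\le C\big(1/m+L/\sqrt n\big).$$
By Proposition 4, (10) and (3), we have $|\mathbb E\hat R(D)-R_\rho(w_D)|\le C/m$ for every $D\in\lambda^{-1}\mathcal P_d$. This proves (9) and completes the proof of Theorem 1. ∎

## 6 Related work

### 6.1 Bounds for learning to learn

Environments were introduced by Baxter [1]. Kernel stability and the argument of Lemma 1 are due to Maurer [14]. Denevi et al. [8] obtain bounds of the same order for an incremental method based on ridge regression.

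Nonsmooth losses are covered by Maurer, Pontil and Romera-Paredes [15] and by Denevi et al. [9], with bounds of order roughly $m^{-1/2}+n^{-1/2}$. Those results compare the learner with an oracle which knows good weights for each task, and they rely on the regularity of the optimal *value* of the inner problem. They do not compare with the best transfer risk attained by the base algorithm itself. The distinction is visible in (10). The optimal value of the SVM is kernel stable, but its division into loss and penalty is not.

Pentina and Ben-David [16] treat large-margin classifiers with kernel families of finite pseudo-dimension. Chen et al. [4] prove an $n^{-1/2}$ generalization bound for training on held-out examples, using stability of the meta-algorithm. Theorem 1 shows that no dimension-free bound of this order can hold uniformly over feature maps for an SVM base learner. Such base learners are used in few-shot learning [13].

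### 6.2 Perturbation of the kernel

Cortes, Mohri and Talwalkar [7] bound the effect of a kernel perturbation linearly for ridge regression and by a fractional power for the SVM. Lipschitz bounds for smooth losses are given by Christmann, Xiang and Zhou [5], and Hölder bounds for general convex Lipschitz losses by Köhler and Christmann [12]. Lemma 3 and the first half of Corollary 1 are variants of these results. Our contribution is to determine how much of this irregularity survives averaging over the sample, and what it costs any meta-learner.

### 6.3 Techniques and limitations

Lemma 2 is a hypercube argument of Assouad's type [17]. The binomial representation behind (15) is classical for random convex hulls and geometric sampling [10, 6]. Related arguments are applied to support vectors by Campi and Garatti [3]. The weights $1-(1-A_J)^r$ are iterated twicing, a standard way to construct kernels of higher order [11].

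We have not determined whether the factor $m^\varepsilon$ can be removed, nor the optimal dependence on $d$ and $\lambda$. The estimator of Section 5.2 averages over subsets, and we make no claim about its computational cost. The lower bound for estimation applies to the full class $\mathcal P_d$. The lower bound for selection uses a finite subfamily which depends on $n$.

## Appendix: Glossary of notation

| Notation | Description | Section |
|---|---|---|
| $n$, $m$ | number of past tasks, training examples per task | 1 |
| $\mathcal P_d$ | orthogonal projections of rank $d$ | 1 |
| $\mathcal E$, $\mathcal X$ | minimax errors of estimation and selection | 1 |
| $w_D$, $R_\rho(w_D)$ | algorithm with feature map $D^{1/2}$, its transfer risk | 2.1 |
| $\phi$ | the loss for output $1$ | 2.2 |
| $\varpi$, $\varpi_I$ | moduli of continuity of the derivative of the loss | 2.2 |
| $\kappa$ | bound on squared norms of features | 3 |
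| $R_m(\nu)$, $\Omega_m$ | risk of one task, its modulus of continuity | 3.3 |
| $F(T)$, $Y(T)$ | optimal value on $T$, $m$ minus the sum of dual variables | 5.2 |
| $F_k$, $Y_k$ | averages over subsets of size $k$ | 5.2 |
| $\omega^J$, $J(t)$ | smoothing weights and window length | 5.2 |
| $\tilde\ell$ | smoothed training loss | 5.2 |
| $Y_{[k]}$ | $Y$ on the first $k$ examples | 5.4 |
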